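# Fast rates for AUC scoring without a margin assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bipartite ranking under the AUC criterion when the labels depend on the covariates in an arbitrary way. For log-concave covariates in dimension $d$, we construct from $n$ observations a score whose risk exceeds that of the best linear score by $O(d\log(nd)/n)$. The only condition on the labels is that the best linear score beats random guessing by a fixed amount. The rate is optimal up to the logarithm, and extends to sparse scores. The procedure needs no tuning, but its output is not linear. For Gaussian covariates, we then determine when a linear output suffices. With balanced classes, the minimax rate is $\sqrt{d/n}$ when the best linear AUC is below $0.646\ldots$, $d/n+1/\sqrt n$ from there to a second threshold near $0.774$, and $d/n$ above it. A single Gibbs posterior attains all three rates.

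## 1 Introduction

In bipartite ranking, one learns from binary labels a score that should place positive instances above negative ones. Its quality is usually measured by the AUC (Area Under Curve), the probability of ordering correctly a positive and a negative instance. Linear scores are the standard benchmark, although there is rarely a reason to believe that the optimal score is linear.

Ridgway et al. (2014) proved two kinds of PAC-Bayesian bounds for this problem. With arbitrary labels, their Gibbs posterior competes with the best linear score at the slow rate $\sqrt{d/n}$, up to logarithms. Under the margin assumption **MA**$(1,C)$, it has the fast rate $d/n$, at the price of a factor 2 on the approximation error. That assumption cannot be checked, and it fails even for the logistic model with Gaussian covariates. The other fast rates known to us also restrict the labels, through a noise condition (Clémençon et al., 2008; Robbiano, 2013) or through an identifiable optimum with a non-degenerate Hessian (Sherman, 1993; Fan et al., 2020).

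The first part of this paper shows that, for log-concave covariates, no such restriction is needed. The reason is specific to ranking. If a linear score is informative, then the pairs on which it disagrees with any other linear score can be ordered better than at random. The gain is quadratic in the angle between the two scores, and plays the role of strong convexity.

The second part returns to the Gibbs posterior, whose output is linear. For Gaussian covariates, we show that fast rates appear at two explicit values of the optimal AUC, and that no estimator with a linear output does better.

## 2 Theoretical bounds for log-concave covariates

### 2.1 Notations

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$, with values in $\mathbb R^d\times\{-1,1\}$, $d\geq2$. Primes denote independent copies. Let $p=\mathbb P(Y=1)$ and $\sigma(x)=\mathbb E(Y\mid X=x)$. The AUC risk of a score $s:\mathbb R^d\to\mathbb R$ is
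$$R(s)=\mathbb P[\{s(X)-s(X')\}(Y-Y')<0],$$
where ties in $s$ are broken at random.

A *rule* is a function $r:\mathbb R^d\times\mathbb R^d\to[-1,1]$ with $r(x,x')=-r(x',x)$. Its concordance and empirical concordance are
$$A(r)=\mathbb E[Y\,r(X,X')],\qquad A_n(r)=\frac1{n(n-1)}\sum_{i\ne j}Y_i\,r(X_i,X_j).$$
A score defines the rule $r_s(x,x')=\operatorname{sign}\{s(x)-s(x')\}$. Writing $A(s)=A(r_s)$, we have
$$R(s)=p(1-p)-\frac{A(s)}2,\qquad \mathrm{AUC}(s)=\frac12+\frac{A(s)}{4p(1-p)}.$$
For balanced classes, the AUC is therefore $1/2+A$.

We identify $\theta$ with the score $\langle\theta,\cdot\rangle$. Let $\Theta_k$ be the set of vectors with between 1 and $k$ non-zero coordinates, $R_k^*=\min_{\Theta_k}R$ and $A_k^*=\max_{\Theta_k}A$. We drop the index when $k=d$. The letters $c,C$ denote positive constants, which are universal unless stated otherwise.

### 2.2 Assumptions and general results

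**Definition 2.1.** Assumption **LC** holds if $X$ has a log-concave density.

Neither this density nor its covariance is supposed known. In the analysis we put $\|\theta\|^2=\operatorname{Var}\langle\theta,X\rangle$ and normalise linear scores so that $\|\theta\|=1$.

Two linear scores $\theta,\theta'$ *dispute* the pair $(x,x')$ if $r_\theta(x,x')\,r_{\theta'}(x,x')=-1$. Let $\mathcal S(\theta,\theta')$ be the family of sets obtained by intersecting the set of disputed pairs with at most five strict affine inequalities in
$$\big(\langle\theta,x\rangle,\langle\theta',x\rangle,\langle\theta,x'\rangle,\langle\theta',x'\rangle\big)\in\mathbb R^4 .$$
For such a set $S$, let $\tau_S(x,x')=\mathbf 1_S(x,x')-\mathbf 1_S(x',x)$. The average of $r_\theta$ and $r_{\theta'}$ vanishes on disputed pairs, so
$$r_{\theta,\theta',S}=\tfrac12(r_\theta+r_{\theta'})+\tau_S$$
is a rule. The best gain from the term $\tau_S$, and its empirical version, are
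$$\Gamma(\theta,\theta')=\sup_{S\in\mathcal S(\theta,\theta')}A(\tau_S),\qquad \Gamma_n(\theta,\theta')=\max_{S\in\mathcal S(\theta,\theta')}A_n(\tau_S).$$
Both are non-negative, since $S$ may be empty. The following lemma replaces the margin assumption. All proofs are in the appendix.

**Lemma 2.1.** *Assume **LC**. If $A(\theta)\ge\alpha>0$, then for every $\theta'$,*
$$\Gamma(\theta,\theta')\ge c\,\alpha^{11}\|\theta-\theta'\|^2 .$$

A rule need not be transitive, so it must be converted into a score. Start from the ordered partition with the single cell $\mathbb R^d$, and take pivots $V_1,\dots,V_n$ in turn. Replace the cell $L$ containing $V_j$ by a lower cell $\{x\in L:r(x,V_j)\le0\}$ and an upper cell $\{x\in L:r(x,V_j)>0\}$. The *tree score* of $x$ is the position of its final cell.

**Lemma 2.2.** *Let $r$ be a rule with $|r(X,X')|=1$ almost surely, and let the pivots be independent copies of $X$. The tree score $s$ satisfies $\mathbb E A(s)\ge A(r)-3/(n+3)$.*

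This is a population version of the QuickSort reduction of Ailon and Mohri (2008).

### 2.3 An oracle inequality for arbitrary labels

> **Algorithm 1.** Two-score procedure
>
> **Input:** the data, $k$, and $n$ further independent copies of $X$ (for instance from a second half of the sample).
>
> **a.** Choose $\hat\theta$ maximising $A_n(\theta)$ over $\Theta_k$.
>
> **b.** Choose $\tilde\theta$ maximising $A_n(\theta)+\Gamma_n(\hat\theta,\theta)$ over $\Theta_k$. Let $\hat S$ attain $\Gamma_n(\hat\theta,\tilde\theta)$.
>
> **c.** Draw $\theta$ uniformly from $\{\hat\theta,\tilde\theta\}$. Set $r=\tau_{\hat S}$ where $\tau_{\hat S}\neq0$, and $r=r_\theta$ elsewhere.
>
> **Output:** the tree score $\hat s$ of $r$, with the further copies of $X$ as pivots.

**Theorem 2.3.** *Assume **LC**, and let $1\le k\le d$. For every conditional law of $Y$ given $X$ such that $A_k^*>0$,*
$$\mathbb E R(\hat s)\le R_k^*+\frac{C}{(A_k^*)^{11}}\;\frac{k\log(nd)}{n}.$$

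For $k=d$ and for $k\ll d$, these are the rates of Theorems 2.3 and 2.5 of Ridgway et al. (2014). Here they hold without the margin assumption and with leading constant one. We have not optimised the exponent 11.

Steps a and b are modelled on the star algorithm of Audibert (2007) for the square loss. Bousquet and Zhivotovskiy (2021) adapted that idea to classification, by abstaining where two classifiers disagree. Their gain comes from a reward for abstention that is built into the loss. The AUC has no such reward, and Lemma 2.1 extracts the gain from the labels instead.

The rate is optimal up to the logarithm when $k=d$. For $0<\alpha<1/2$, let $\mathcal G_d(\alpha)$ be the set of laws with $X\sim N(0,I_d)$, $p=1/2$ and $A^*\ge\alpha$.

**Proposition 2.4.** *For $3\le d\le n$, every estimated score $\hat s$, linear or not, satisfies*
$$\sup_{P\in\mathcal G_d(\alpha)}\{\mathbb ER(\hat s)-R^*\}\ge c(\alpha)\,d/n .$$

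Theorem 2.3 has no analogue for classification. Take $X$ uniform on the unit disc, with $\sigma(x)=\operatorname{sign}x_1$ for $|x_1|>\varepsilon$ and $\sigma(x)=\pm h\operatorname{sign}x_2$ otherwise. For any classifier $f$, the average of $\mathbb E[Yf(X)]$ over the two signs is at most $\mathbb P(|X_1|>\varepsilon)$. The linear classifier $\operatorname{sign}(x_1\pm\varepsilon x_2)$ exceeds this value by $c(\varepsilon)h$. Le Cam's method with $h\asymp n^{-1/2}$ gives a lower bound of order $n^{-1/2}$, however accurate the best linear classifier is.

## 3 Linear scores and the Gibbs posterior

In this section $X\sim N(0,I_d)$, the labels are arbitrary, and $\theta^*$ maximises $A$ on the unit sphere.

### 3.1 Two thresholds

Let $\Phi$ be the standard normal distribution function and $\psi=2\Phi-1$, so that $A(\theta)=\mathbb E[\sigma(X)\psi(\langle\theta,X\rangle)]$. With $Z,W$ independent standard normal variables, define
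$$\alpha_1=\min_{\lambda\ge0}\mathbb E\big|\psi(Z)-2\lambda Z\psi'(Z)\big|,\qquad
\alpha_2=\min_{\lambda\ge0}\mathbb E\big|\psi(Z)-\lambda Z\psi'(Z)(1+W^2)\big| .$$
We show in the appendix that $\alpha_1<\alpha_2<1/2$ and
$$\alpha_1=\tfrac12-\psi\big(\sqrt{\log2}\big)^2=0.146\ldots$$
Numerical quadrature gives $\alpha_2\approx0.274$; this value is not used in the proofs.

Above $\alpha_1$, adding independent Gaussian noise to a linear score always lowers its AUC. In high dimension most directions act as noise, so the set of good scores must be thin. For $G\sim N(0,I_d)$, let
$$\omega(t)=\mathbb E\sup\{|\langle G,\theta-\theta^*\rangle|:\ \|\theta\|=1,\ A(\theta)\ge A^*-t\}.$$

**Lemma 3.1.** *If $\delta=A^*-\alpha_1>0$, then $\omega(t)\le C(\sqrt{dt/\delta}+1/\delta)$ for all $t>0$.*

The proof uses an influence matrix, as in Diakonikolas et al. (2021) and Tikhonov and Vasilyan (2026).

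**Lemma 3.2.** *If $\delta=A^*-\alpha_2>0$, then $A^*-A(\theta)\ge c\,\delta\|\theta-\theta^*\|^2$ for all unit $\theta$.*

Above $\alpha_2$, the identifiability and curvature that Sherman (1993) and Fan et al. (2020) assume are therefore automatic.

### 3.2 Minimax rates

Let $\pi$ be the uniform law on the sphere, and consider the Gibbs posterior
$$\pi_\gamma(\mathrm d\theta)\propto\exp\{\gamma A_n(\theta)/2\}\,\pi(\mathrm d\theta).$$
This is the law of the direction of $\theta$ under the pseudo-posterior of Ridgway et al. (2014) with an isotropic Gaussian prior.

**Theorem 3.3.** *Let $d\le n$ and $\gamma\ge n\log n$. Then*
$$\mathbb E\int R\,\mathrm d\pi_\gamma-R^*\le C\times\begin{cases}\sqrt{d/n}&\text{always},\\[2pt] \dfrac{d/n+1/\sqrt n}{A^*-\alpha_1}&\text{if }A^*>\alpha_1,\\[8pt] \dfrac{d/n}{A^*-\alpha_2}&\text{if }A^*>\alpha_2 .\end{cases}$$

**Theorem 3.4.** *Let $3\le d\le n$, and let $\hat\theta$ be any estimator, possibly randomised, that returns a linear score. Then*
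$$\sup_{P\in\mathcal G_d(\alpha)}\{\mathbb ER(\hat\theta)-R^*\}\ge c(\alpha)\times\begin{cases}\sqrt{d/n}&\text{if }\alpha<\alpha_1,\\ 1/\sqrt n&\text{if }\alpha<\alpha_2.\end{cases}$$

Together with Section 2, these results give the minimax excess risk over $\mathcal G_d(\alpha)$, up to constants depending on $\alpha$.

| Guaranteed AUC $1/2+\alpha$ | Linear output | Any output (up to $\log n$) |
|---|---|---|
| between $0.5$ and $0.646\ldots$ | $\sqrt{d/n}$ | $d/n$ |
| between $0.646\ldots$ and $\approx0.774$ | $d/n+1/\sqrt n$ | $d/n$ |
| between $\approx0.774$ and $1$ | $d/n$ | $d/n$ |

The Gibbs posterior attains the middle column with the same $\gamma$ in every row.

## 4 Conclusion

For log-concave covariates, a fixed advantage over random guessing is enough to compete with linear scores at a fast rate. For Gaussian covariates, the price of a linear output is governed by two explicit thresholds. Our results are statistical, and we make no claim about running time. It remains to find the best dependence on $A_k^*$ in Theorem 2.3, to remove its logarithm when $k=d$, and to treat the thresholds themselves.

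## References

- N. Ailon and M. Mohri. An efficient reduction of ranking to classification. *COLT*, 2008.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 27, 1999.
- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Inf. Inference*, 10, 2021.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Stat.*, 36, 2008.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
- Y. Fan, F. Han, W. Li and X.-H. Zhou. On rank estimators in increasing dimensions. *J. Econometrics*, 214, 2020.
- E. Giné and A. Guillou. On consistency of kernel density estimators for randomly censored data. *Ann. Inst. H. Poincaré Probab. Stat.*, 37, 2001.
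- A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Stat.*, 44, 2016.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.
- D. Nolan and D. Pollard. U-processes: rates of convergence. *Ann. Stat.*, 15, 1987.
- J. Ridgway, P. Alquier, N. Chopin and F. Liang. PAC-Bayesian AUC classification and scoring. *NIPS*, 2014.
- S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electron. J. Stat.*, 7, 2013.
- R. Sherman. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61, 1993.
- M. Talagrand. New concentration inequalities in product spaces. *Invent. Math.*, 126, 1996.
- S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
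- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proofs for log-concave covariates

### A.1 Preliminaries

Geometric arguments are made in affine coordinates where $X$ is centred with identity covariance, so that $\|\cdot\|$ is the Euclidean norm. Hoeffding's decomposition reads
$$A_n(r)-A(r)=(P_n-P)\bar r+U_n(r),\qquad \bar r(x,y)=\mathbb E[(y-Y')\,r(x,X')],$$
where $P_n$ is the empirical measure and $U_n$ is a degenerate U-statistic. As in Clémençon et al. (2008), we exploit the small variance of $\bar r$.

A class of functions has *type* $(K,V)$, with $K\ge e$ and $V\ge1$, if for every probability measure $Q$ its $L^2(Q)$ covering number at scale $u\le1$ is at most $(K/u)^V$. We use four known facts.

**(F1)** Orthogonal projections of $X$ are log-concave. A one-dimensional marginal with density $m$ and distribution function $F$ satisfies $c\min(F,1-F)\le m\le1$. A two-dimensional marginal density is at most $Ce^{-c\|x\|}$ (Bobkov, 1999; Lovász and Vempala, 2007; Kim and Samworth, 2016).

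**(F2)** For a class of rules of type $(K,V)$, $\mathbb E\sup_r|U_n(r)|\le CV\log(K)/n$ (Nolan and Pollard, 1987, Theorem 6).

**(F3)** For a class of type $(K,V)$ of functions $g$ with $|g|\le4$ and $Pg^2\le t$,
$$\big\|\sup_g|(P_n-P)g|\big\|_{L^4}\le C(\sqrt{tx}+x),\qquad x=V\log(Kn)/n .$$
This is Proposition 2.1 of Giné and Guillou (2001) combined with the concentration inequality of Talagrand (1996).

**(F4)** If a centred process on a set $T\ni\theta^*$ has increments with sub-Gaussian norm $\|\xi_\theta-\xi_{\theta'}\|_{\psi_2}\le\|\theta-\theta'\|$, then
$$\big\|\sup_T|\xi_\theta-\xi_{\theta^*}|\big\|_{L^4}\le C\,\mathbb E\sup_T|\langle G,\theta-\theta^*\rangle| .$$
This is Talagrand's comparison theorem (Vershynin, 2018, Sections 8.5–8.6).

**Lemma A.1.** *For unit $\theta,\theta'$ and all $x$,*
$$\mathbb P\{r_\theta(x,X')\ne r_{\theta'}(x,X')\}\le C\big(\|\theta-\theta'\|+|\langle\theta-\theta',x\rangle|\big).$$
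*In particular, $A$ is $C$-Lipschitz on the sphere.*

*Proof.* The vectors $u=(\theta+\theta')/2$ and $v=(\theta-\theta')/2$ are orthogonal. We may assume $0<\|v\|\le1/2$, so that $\|u\|\ge1/2$. The event implies $|\langle u,x-X'\rangle|\le|\langle v,x-X'\rangle|$. Let $(z,w)$ be the coordinates of $X'$ along $u$ and $v$. For fixed $w$, the event confines $z$ to an interval of length at most $4(|\langle v,x\rangle|+\|v\||w|)$. Integrate against the bound $Ce^{-c|w|}$ from (F1). ∎

**Lemma A.2.** *Let $(\xi_j)$ be a process and $\Delta_j\ge0$ be deterministic. Suppose $\|\sup_{\Delta_j\le t}|\xi_j|\|_{L^4}\le\sqrt{tx}+y$ for all $t>0$. Then for $\varepsilon>0$,*
$$\mathbb E\sup_j(|\xi_j|-\varepsilon\Delta_j)_+\le C(x/\varepsilon+y).$$

*Proof.* Put $t_0=x/\varepsilon^2+y/\varepsilon$. The indices with $\Delta_j\le t_0$ contribute at most $2\varepsilon t_0$. For $t=2^it_0$, use $(M-\varepsilon t)_+\le M^4/(\varepsilon t)^3$. The indices with $t<\Delta_j\le2t$ then contribute at most $C(t^2x^2+y^4)/(\varepsilon t)^3\le C2^{-i}\varepsilon t_0$. Sum over $i\ge0$. ∎

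### A.2 Proof of Lemma 2.1

The idea is to recover the concordance of a score from comparisons between points with nearly equal scores. Most such pairs are disputed.

We have $A(\tau_S)=\mathbb E[(Y-Y')\mathbf 1_S(X,X')]$, and $\mathcal S(\theta,\theta')$ is stable under exchanging $x$ and $x'$. Hence, with $\Gamma=\Gamma(\theta,\theta')$,
$$|\mathbb E[(Y-Y')\mathbf 1_S(X,X')]|\le\Gamma\qquad\text{for all }S\in\mathcal S(\theta,\theta').\tag{1}$$

**Coordinates.** Let $\beta$ be the angle between $\theta$ and $\theta'$. The case $\beta=0$ is trivial, and we first assume $0<\beta<\pi$. Put $\ell=c_1\alpha\beta$. Let $u$ be the unit vector at angle $\ell$ from $\theta$ towards $\theta'$, and complete it to an orthonormal basis $(u,v)$ of their plane. For $c_1$ small, $2\ell\le\beta$, and $A(u)\ge\alpha/2$ by Lemma A.1.

Set $Z=\langle u,X\rangle$ and $W=\langle v,X\rangle$. The directions at angles $0$ and $2\ell$ from $\theta$ are $u\cos\ell\mp v\sin\ell$. They dispute every pair with $|Z-Z'|<|W-W'|\tan\ell$. A linear form has at most one zero on an arc shorter than $\pi$, so $\theta$ and $\theta'$ dispute these pairs too. With $\rho=c_2\alpha^3$ and $h=\ell\rho$, it follows that
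$$\text{every pair with }0<Z-Z'<h\text{ and }|W-W'|>\rho\text{ is disputed.}\tag{2}$$

**A local statistic.** Let $m$ and $F$ be the density and distribution function of $Z$, and let $f(z)=\mathbb E(Y\mid Z=z)$. Then $A(u)=\int f\,(2F-1)\,m$. With $\eta=\alpha/16$, define
$$g=\{F(1-F)-\eta\}_+,\qquad J=\frac{\mathbf 1\{\eta/2\le F\le1-\eta/2\}}{m}.$$
We have $-g'=(2F-1)\,m\,\mathbf 1\{F(1-F)>\eta\}$, and $F(Z)\{1-F(Z)\}\le\eta$ with probability at most $4\eta$. Therefore
$$-\int fg'\ge\alpha/2-4\eta=\alpha/4 .$$
By (F1) and the unimodality of $m$, the function $g'$ has total variation at most $C$. Likewise, $J$ and $gJ$ have compact support and total variation at most $C/\alpha$. Consider
$$T=\mathbb E\big[(Y-Y')\,J(Z)\,J(Z')\,g(Z')\,\mathbf 1\{0<Z-Z'<h\}\big].$$
For $c_2$ small, $h\le\eta/2$. Since $m\le1$, the conditions $g(z')>0$ and $0<z-z'<h$ then put both $z$ and $z'$ in the support of $J$. The densities cancel, and
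$$T=\int_0^h\!\!\int\{f(z+t)-f(z)\}g(z)\,\mathrm dz\,\mathrm dt=\int_0^h\!\!\int f(z)\{g(z-t)-g(z)\}\,\mathrm dz\,\mathrm dt .$$
The bound on the variation of $g'$ gives $\|g(\cdot-t)-g+tg'\|_{L^1}\le Ct^2$. Hence, for $c_2$ small,
$$T\ge\alpha h^2/8-Ch^3\ge\alpha h^2/16.\tag{3}$$
Split $T=T_{\rm far}+T_{\rm near}$ according to whether $|W-W'|>\rho$ or not.

**Far pairs.** Almost everywhere, $J$ and $gJ$ are integrals of the indicators $\mathbf 1\{z>t\}$ against signed measures of mass at most $C/\alpha$. By (2), each set
$$\{Z>t,\ Z'>t',\ 0<Z-Z'<h,\ \pm(W-W')>\rho\}$$
belongs to $\mathcal S(\theta,\theta')$. So (1) gives
$$|T_{\rm far}|\le C\,\Gamma/\alpha^2.\tag{4}$$

**Near pairs.** Let $\mu$ be the density of $(Z,W)$, $b(z,w)=J(z)\mu(z,w)$, and $\tilde\sigma(z,w)=\mathbb E(Y\mid Z=z,W=w)$. Exchanging the names of the two points in the term containing $Y'$, we get
$$T_{\rm near}=\int_0^h\!\!\iint_{|w-w'|\le\rho}\int\tilde\sigma(z,w)\,b(z,w)\big\{g(z-t)b(z-t,w')-g(z)b(z+t,w')\big\}\,\mathrm dz\,\mathrm dw\,\mathrm dw'\,\mathrm dt .$$
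The function $\mu(\cdot,w')$ is unimodal and bounded by $Ce^{-c|w'|}$. Thus $b(\cdot,w')$ and $g\,b(\cdot,w')$ have total variation at most $C\alpha^{-1}e^{-c|w'|}$. Adding and subtracting $g(z)b(z,w')$ shows that the expression in braces has $L^1(\mathrm dz)$ norm at most $Ct\alpha^{-1}e^{-c|w'|}$. Since $|\tilde\sigma b|\le C/\alpha$,
$$|T_{\rm near}|\le C\rho h^2/\alpha^2\le\alpha h^2/32$$
for $c_2$ small. With (3) and (4), this yields
$$\Gamma\ge c\alpha^3h^2\ge c\alpha^{11}\beta^2\ge c\alpha^{11}\|\theta-\theta'\|^2 .$$

Finally, if $\beta=\pi$, take $u=\theta$ and the same $h$. All pairs with $Z>Z'$ are then disputed, so (4) holds for $T$ itself, and (3) concludes. ∎

### A.3 Proof of Lemma 2.2

After $j$ pivots, let $r_j$ be the rule that follows the tree on pairs in different cells and follows $r$ on pairs in the same cell. Thus $r_0=r$. Write $w_L=\mathbb P(X\in L)$.

The next pivot $V$ falls in the cell $L$ with probability $w_L$, and then has the law of $X$ given $X\in L$. On $L\times L$, the rule changes almost everywhere by
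$$\tfrac12\big\{r(x,V)-r(x,x')-r(x',V)+r(x,x')\,r(x,V)\,r(x',V)\big\}.$$
This expression changes sign when $x'$ and $V$ are exchanged. Its average over $x'$ and $V$ therefore vanishes, and $\mathbb EA(r_j)=A(r)$ for all $j$.

Let $Q_j=\sum_Lw_L^2$, so that $|A(r_n)-A(s)|\le Q_n$. Among any three points, at least one separates the other two when used as a pivot. By exchangeability, $V$ separates two random points of $L$ with probability at least $1/3$. Hence
$$\mathbb E(Q_{j+1}\mid V_1,\dots,V_j)\le Q_j-\tfrac13\sum_Lw_L^3\le Q_j-\tfrac13Q_j^2 .$$
By Jensen's inequality, $1/\mathbb EQ_{j+1}\ge1/\mathbb EQ_j+1/3$. Thus $\mathbb EQ_n\le3/(n+3)$. ∎

### A.4 Proof of Theorem 2.3

Write $a=A_k^*$, and let $\theta^*\in\Theta_k$ attain it.

Fix the supports of $\theta$ and $\theta'$. The rule $r_{\theta,\theta',S}$ is then a fixed function of a bounded number of half-space indicators in at most $4k$ variables, so its level sets have VC dimension $O(k)$. There are at most $d^{2k}$ pairs of supports of size $k$. The class of all these rules therefore has type $(Cd,Ck)$. By Jensen's inequality, so does the class of the functions $\bar r-\bar r_{\theta^*}$.

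The rule $r=r_{\theta,\theta',S}$ equals $r_{\theta^*}$ wherever both $r_\theta$ and $r_{\theta'}$ do. Lemma A.1 gives
$$P(\bar r-\bar r_{\theta^*})^2\le C\Delta,\qquad\Delta=\|\theta-\theta^*\|^2+\|\theta'-\theta^*\|^2 .$$
Let $0<\varepsilon\le1$. By (F2), (F3) and Lemma A.2, there is a random variable $\Xi\geq0$ such that, simultaneously for all these rules,
$$|(A_n-A)(r)-(A_n-A)(\theta^*)|\le\varepsilon\Delta+\Xi,\qquad \mathbb E\,\Xi\le\frac{Ck\log(nd)}{\varepsilon n}.\tag{5}$$

Put $Q=\|\hat\theta-\theta^*\|^2+\|\hat\theta-\tilde\theta\|^2\le8$ and $E=3\varepsilon Q+\Xi$. For rules built on $(\hat\theta,\hat\theta)$, $(\hat\theta,\theta^*)$ or $(\hat\theta,\tilde\theta)$, the deviation in (5) is at most $E$. Since $\tau_S$ is the difference of two such rules, $|\Gamma_n-\Gamma|\le2E$ at these pairs.

Let $\hat r=r_{\hat\theta,\tilde\theta,\hat S}$. Steps a and b give
$$\begin{aligned}2A_n(\hat r)&=A_n(\hat\theta)+\{A_n(\tilde\theta)+\Gamma_n(\hat\theta,\tilde\theta)\}+\Gamma_n(\hat\theta,\tilde\theta)\\&\ge2A_n(\theta^*)+\Gamma_n(\hat\theta,\theta^*)+\Gamma_n(\hat\theta,\tilde\theta).\end{aligned}$$
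Consequently
$$2\{A(\hat r)-a\}\ge\Gamma(\hat\theta,\theta^*)+\Gamma(\hat\theta,\tilde\theta)-6E.\tag{6}$$
Take $\varepsilon=c_3a^{11}$ with $c_3$ small, so that in particular $24\varepsilon\le a/4$. There are two cases.

If $A(\hat\theta)\ge a/2$, Lemma 2.1 shows that the two terms $\Gamma$ in (6) sum to at least $18\varepsilon Q$. Then $A(\hat r)\ge a-3\Xi$.

Otherwise, step a and (5) give $a/2<a-A(\hat\theta)\le E\le a/4+\Xi$. Hence $\Xi\ge a/4$ and $E\le2\Xi$. Since $\Gamma\ge0$, (6) gives $A(\hat r)\ge a-6\Xi$.

Thus $\mathbb EA(\hat r)\ge a-6\,\mathbb E\,\Xi$. The two possible rules of step c have average $\hat r$, and take the values $\pm1$ almost surely. Lemma 2.2, applied conditionally on the data and on step c, gives $\mathbb EA(\hat s)\ge a-6\,\mathbb E\,\Xi-3/(n+3)$. The theorem follows from (5). ∎

### A.5 Proof of Proposition 2.4

Constants here may depend on $\alpha$. For $d\ge3$, the unit sphere of $\mathbb R^{d-1}$ contains a set $\mathcal V$ with pairwise inner products at most $1/2$ and $\log|\mathcal V|\ge\max(\log4,cd)$. We use Fano's inequality (Tsybakov, 2009, Chapter 2) in the following form. If sample laws indexed by $\mathcal V$ have pairwise Kullback–Leibler divergences at most $\frac14\log|\mathcal V|$, then every test errs with average probability at least $1/4$.

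Choose $\eta>0$ and an odd Lipschitz function $g$ on $[-1,1]$ such that $|g|\le1-\eta$, $g(t)-\eta t$ is non-decreasing, and $\frac12\int_{-1}^1tg(t)\,\mathrm dt\ge\alpha$. This is possible because $\alpha<1/2$. For $v\in\mathcal V$, put
$$\theta_v=(\sqrt{1-h^2},hv),\qquad T_v=\psi(\langle\theta_v,X\rangle),\qquad \sigma_v(X)=g(T_v).$$
These laws belong to $\mathcal G_d(\alpha)$.

For any score $s$, let $T$ be the rank of $s(X)$, with ties broken at random, rescaled to be uniform on $[-1,1]$. Then $A(s)=\mathbb E[g(T_v)T]$ under $\sigma_v$. Since $T$ and $T_v$ have the same law, the rearrangement inequality gives
$$A(\theta_v)-A(s)\ge\eta\,\mathbb E[T_v(T_v-T)]=\tfrac\eta2\,\mathbb E(T_v-T)^2 .$$
For standard jointly normal $Z_1,Z_2$ with correlation $\varrho$, the Gaussian orthant formula gives
$$\mathbb E[\psi(Z_1)\psi(Z_2)]=\tfrac2\pi\arcsin(\varrho/2).\tag{7}$$
Thus $\mathbb E(T_v-T_{v'})^2\asymp h^2$ for $v\ne v'$. By the triangle inequality, a score has excess risk below $ch^2$ for at most one $v$. The divergences between the sample laws are at most $Cnh^2$. Take $h^2=cd/n$ with $c$ small and apply Fano's inequality. ∎

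## B Proofs for the Gibbs posterior

### B.1 The two constants

Put $V_1=2$, $V_2=1+W^2$ and $\Lambda_j(\lambda)=\mathbb E|\psi(Z)-\lambda Z\psi'(Z)V_j|$. Each $\Lambda_j$ is convex, and is differentiable because the integrand vanishes with probability zero. It equals $1/2$ at zero, has negative slope there, and tends to infinity. At a minimiser $\lambda_j>0$, the function $\sigma_j=\operatorname{sign}\{\psi(Z)-\lambda_jZ\psi'(Z)V_j\}$ satisfies
$$\mathbb E[\sigma_jZ\psi'(Z)V_j]=0,\qquad\mathbb E[\sigma_j\psi(Z)]=\alpha_j.\tag{8}$$
Strict Jensen's inequality, conditionally on $Z$, gives $\alpha_1\le\Lambda_1(\lambda_2)<\alpha_2<1/2$.

The ratio
$$q(z)=\frac{\psi(z)}{z\psi'(z)}=\int_0^1e^{z^2(1-t^2)/2}\,\mathrm dt\ \ge\ 1+z^2/3$$
increases with $|z|$. Under the probability density proportional to $|z|\psi'(z)e^{-z^2/2}$, the variable $z^2$ is standard exponential. So $\sigma_1=\operatorname{sign}(z)\operatorname{sign}(|z|-z_1)$ for some $z_1$, and (8) forces $z_1^2=\log2$. Since $|\psi(Z)|$ is uniform on $[0,1]$, we obtain $\alpha_1=1/2-\psi(z_1)^2$. Note also that $2\lambda_1=q(z_1)>1$.

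We also need the bound
$$\lambda_2>4/9.\tag{9}$$
Let $H(u)=\mathbb E[(1+W^2)\mathbf 1\{|W|<u\}]=2\psi(u)-u\psi'(u)$. Then $-\Lambda_2'(4/9)$ is a positive multiple of the mean of $H(u(z))-1$ under the density above, where
$$u(z)^2=\tfrac94q(z)-1\ge\tfrac54+\tfrac34z^2 .$$
The function $H$ is increasing, with $H(1)>0.88$ and $H(\sqrt2)>1.27$. The mean of $H(u(z))$ therefore exceeds $0.88(1-e^{-1})+1.27e^{-1}>1$. Hence $\Lambda_2'(4/9)<0$, which proves (9).

### B.2 Proof of Lemma 3.1

Let $O_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ be the Ornstein–Uhlenbeck semigroup, in any dimension. It is self-adjoint, and its generator maps $\psi$ to $\psi''-z\psi'=-2z\psi'$.

**Adding noise.** For a unit vector $u$, $b\in[0,1]$ and $W$ independent of $X$, set
$$A_b(u)=\mathbb E\big[\sigma(X)\,\psi\big(\sqrt{1-b^2}\,\langle u,X\rangle+bW\big)\big].$$
Let $f(z)=\mathbb E(Y\mid\langle u,X\rangle=z)$ and $g(t)=\mathbb E[O_tf(Z)\,\psi(Z)]$. Then $g(t)=A_b(u)$ when $e^{-2t}=1-b^2$. Since $|O_tf|\le1$,
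$$g(t)+\lambda_1g'(t)=\mathbb E\big[O_tf(Z)\{\psi(Z)-2\lambda_1Z\psi'(Z)\}\big]\le\alpha_1 .$$
With $\kappa=1/(2\lambda_1)\in(0,1)$, integration gives
$$A_b(u)\le\alpha_1+(1-b^2)^\kappa\{A(u)-\alpha_1\}.\tag{10}$$
In particular, $A_b(u)\le A^*-\kappa\delta b^2$.

**Most directions act as noise.** Choose $t_0$ with $e^{-2t_0}=3/4$, and let $\chi(z)=\psi(\sqrt2z)$. The identity $\mathbb E\psi(x+yW)=\psi(x/\sqrt{1+y^2})$ gives $O_{t_0}\chi=\psi$. So $A(\theta)=\mathbb E[\tilde\sigma(X)\chi(\langle\theta,X\rangle)]$ with $\tilde\sigma=O_{t_0}\sigma$. Gaussian integration by parts gives $\|\nabla\tilde\sigma\|\le\sqrt3$. The matrix
$$M=\tfrac4\pi\,\mathbb E[\nabla\tilde\sigma\,\nabla\tilde\sigma^{\top}]$$
thus has trace at most 4.

Fix unit vectors $\theta$ and $v$. Write $\theta=\sqrt{1-b^2}\,u\pm bv$, with $u\perp v$ and $b=|\langle\theta,v\rangle|$. Let $E_v$ integrate out the coordinate along $v$; it commutes with $O_{t_0}$. With $\chi_\theta=\chi(\langle\theta,\cdot\rangle)$,
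$$A(\theta)-A_b(u)=\mathbb E[(\tilde\sigma-E_v\tilde\sigma)(\chi_\theta-E_v\chi_\theta)]\le b\sqrt{v^\top Mv}.$$
Here we used the Cauchy–Schwarz inequality, the Gaussian Poincaré inequality along $v$, and $\|\chi'\|_\infty^2=4/\pi$.

If $A(\theta)\ge A^*-t$, the two steps give $\kappa\delta b^2\le t+b\sqrt{v^\top Mv}$. Hence, for every unit $v$,
$$|\langle\theta,v\rangle|\le\sqrt{\frac t{\kappa\delta}}+\frac{\sqrt{v^\top Mv}}{\kappa\delta}.$$
Apply this to $\theta$ and to $\theta^*$, with $v=G/\|G\|$. Multiply by $\|G\|$, and use $\mathbb E\|G\|\le\sqrt d$ and $\mathbb E\sqrt{G^\top MG}\le2$. ∎

### B.3 Proof of Lemma 3.2

Let $\theta_\beta$ run along a great circle at unit speed, and put $a(\beta)=A(\theta_\beta)$. The variables $Z=\langle\theta_\beta,X\rangle$ and $W=\langle\dot\theta_\beta,X\rangle$ are independent and standard normal. Since $\psi''=-z\psi'$,
$$a''(\beta)=-\mathbb E[\sigma(X)Z\psi'(Z)(1+W^2)].\tag{11}$$
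Thus $f=a+\lambda_2a''$ satisfies $|f|\le\alpha_2$.

Put $\nu=\lambda_2^{-1/2}$, so that $\nu<3/2$ by (9). If $a'(0)=0$ and $0\le\nu\beta\le\pi$, then
$$a(\beta)=a(0)\cos\nu\beta+\nu\int_0^\beta\sin\{\nu(\beta-t)\}f(t)\,\mathrm dt\le a(0)\cos\nu\beta+\alpha_2(1-\cos\nu\beta).\tag{12}$$

Let $\theta$ be at angle $\beta\le\pi$ from $\theta^*$. If $\nu\beta\le\pi$, apply (12) starting from $\theta^*$. This gives $A^*-A(\theta)\ge\delta(1-\cos\nu\beta)\ge c\,\delta\beta^2$.

If $\nu\beta>\pi$, then $\nu(\pi-\beta)<\pi/2$. Since $A$ is odd, $-\theta^*$ is a critical point with value $-A^*$. Applying (12) starting from $-\theta^*$ gives $A(\theta)\le\alpha_2=A^*-\delta$, which suffices. ∎

### B.4 Proof of Theorem 3.3

By Lemma A.1, the process $\sqrt n\,(P_n-P)\bar r_\theta$ has increments with sub-Gaussian norm at most $C\|\theta-\theta'\|$. Apply (F4) on the sets $\{A\ge A^*-t\}$, and then Lemma A.2 with $\Delta_\theta=A^*-A(\theta)$ and $\varepsilon=1/2$. Bound the degenerate part by (F2), the linear rules having type $(C,Cd)$. We obtain, for all $\theta$,
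$$A^*-A(\theta)\le2\{A_n(\theta^*)-A_n(\theta)\}+\Xi,\tag{13}$$
where $\mathbb E\,\Xi\le C(x+y+d/n)$ whenever $\omega(t)/\sqrt n\le\sqrt{tx}+y$ for all $t$.

The trivial bound $\omega\le2\sqrt d$, Lemma 3.1 and Lemma 3.2 respectively allow, up to constants,
$$(x,y)=\Big(0,\sqrt{\tfrac dn}\Big),\qquad\Big(\tfrac d{\delta n},\tfrac1{\delta\sqrt n}\Big),\qquad\Big(\tfrac d{\delta n},0\Big).$$

Let $\rho$ be $\pi$ conditioned on $\|\theta-\theta^*\|\le1/n$. The sphere is covered by $(3n)^d$ such caps, so the Kullback–Leibler divergence satisfies $\mathcal K(\rho,\pi)\le d\log(3n)$. The variational formula for Gibbs measures (Catoni, 2007) gives
$$\int A_n\,\mathrm d\pi_\gamma\ge\int A_n\,\mathrm d\rho-2\mathcal K(\rho,\pi)/\gamma .$$
As $A$ is Lipschitz and $\gamma\ge n\log n$, it follows that $\mathbb E\{A_n(\theta^*)-\int A_n\,\mathrm d\pi_\gamma\}\le Cd/n$. Integrate (13) against $\pi_\gamma$ and take expectations. ∎

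### B.5 Proof of Theorem 3.4

Constants here may depend on $\alpha$. Every regression function below has mean zero, so the classes are balanced.

**The case $\alpha<\alpha_1$.** Let $\sigma_0(z)=(1-2\varepsilon)\sigma_1(z)-\varepsilon\operatorname{sign}z$, so that $|\sigma_0|\le1-\varepsilon$. Define
$$B(x)=\mathbb E\big[\sigma_0(Z)\,\psi(xZ+\sqrt{1-x^2}\,W)\big],\qquad |x|\le1 .$$
By (8), $B(1)>\alpha$ for small $\varepsilon$, and the derivative of $B(e^{-t})$ at $t=0$ equals $-2\mathbb E[\sigma_0(Z)Z\psi'(Z)]>0$. Also $B(-1)=-B(1)$. The maximum $B^*$ is therefore attained at some $x_0$ with $b_0=\sqrt{1-x_0^2}>0$.

Take $\mathcal V$ as in Section A.5 and $h\le\varepsilon/2$. For $v\in\mathcal V$, let
$$\sigma_v(x)=\sigma_0(x_1)+h\,\psi(\langle v,(x_2,\dots,x_d)\rangle).$$
Write a unit vector as $\theta=(\theta_1,be)$, with $b\ge0$ and $\|e\|=1$. By (7),
$$A_v(\theta)=B(\theta_1)+\tfrac{2h}\pi\arcsin\big(b\langle e,v\rangle/2\big).$$
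Taking $b=0$ and $\theta_1=1$ shows that these laws belong to $\mathcal G_d(\alpha)$.

Suppose $\langle e,v\rangle\le0.9$. Comparing $\theta$ with $(\theta_1,bv)$ and with $(x_0,b_0v)$ gives
$$A_v^*-A_v(\theta)\ge h\max\Big\{\frac b{10\pi},\ \frac{b_0}\pi-\frac b3\Big\}\ge ch .$$
Since $2\arccos0.9<\pi/3$, the inequality $\langle e,v\rangle>0.9$ holds for at most one $v\in\mathcal V$. The divergences between the sample laws are at most $Cnh^2$. Fano's inequality with $h=c\sqrt{d/n}$ proves the first bound.

**The case $\alpha<\alpha_2$.** Now let $\sigma_0(x)=(1-2\varepsilon)\sigma_2(x_1,x_2)-\varepsilon\operatorname{sign}x_1$. The concordance of a unit vector $\theta$ is a continuous function $B(\theta_1,\theta_2)$ on the unit disc. This function is even in $\theta_2$ and does not depend on $d$.

For small $\varepsilon$, (8) gives $B(1,0)>\max(\alpha,\alpha_1)$. Then (10), applied to plus and minus the first coordinate vector, gives $B(\theta_1,0)\le B(1,0)$ for all $\theta_1$. By (8) and (11), the second derivative of $B$ along the unit circle at $(1,0)$ is positive. So the maximum $B^*$ exceeds $B(1,0)$, and is attained at two points $(x_0,\pm y_0)$ with $y_0>0$.

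For $h\le\varepsilon/2$, the regression functions $\sigma_\pm=\sigma_0\pm h\psi(x_2)$ define laws in $\mathcal G_d(\alpha)$, with
$$A_\pm(\theta)=B(\theta_1,\theta_2)\pm\tfrac{2h}\pi\arcsin(\theta_2/2).$$
Under $\sigma_\pm$, every $\theta$ with $\pm\theta_2\le0$ satisfies $A_\pm^*-A_\pm(\theta)\ge hy_0/\pi$. For $h=c/\sqrt n$ with $c$ small, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Under one of them, $\hat\theta_2$ therefore fails to have the correct sign with probability at least $1/4$. This proves the second bound. ∎
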